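\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Randomized Minimax Adaptive Control on Cones:\\
Continuity and Coercivity in Place of Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

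\begin{abstract}
Rantzer has described minimax adaptive control on cones by a Bellman equation in the sum of past data, under a linearity hypothesis. We replace that hypothesis by continuity and coercivity assumptions, and let the controller randomize against an opponent who knows the model and sees the draws made so far. For every compact model set, existence of a controller is then characterized by a Bellman equation in the state and a prior over the models. For convex cones with additive transition sets, the deterministic theorem is recovered. For a single linear plant with positive definite quadratic cost, the result determines the optimal $\ell_2$-gain. Two examples show that descriptions by second moments can miss this gain, in either direction, by a factor exponential in the dimension.
\end{abstract}

\section{Introduction}

We ask when one feedback law can meet a worst-case performance bound for a whole set of models, given that it may explore at random.

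\smallskip

\textbf{General Problem:}
{\it Let $\cX\subseteq\R^{N_y}$, $\cU\subseteq\cX\times\R^{N_v}$ and $\cV\subseteq\cU\times\cX$ be closed sets with $0\in\cX$ and with nonempty sections $\cU(y)$ and $\cV(y,v)$ for $y\in\cX$ and $(y,v)\in\cU$. Let $\phi:\cV\to\R^N$ be continuous and let $\cS\subseteq\R^N$ be nonempty and compact. Let $\omega_0,\omega_1,\ldots$ be independent and uniform on $[0,1]$. Determine whether there is a Borel law $v_t=\mu_t(y_0,\ldots,y_t,\omega_0,\ldots,\omega_t)\in\cU(y_t)$ such that, starting from $y_0=0$,
\begin{equation}
 \E\sum_{t=0}^{T-1}s^\top\phi(y_t,v_t,y_{t+1})\le0
 \label{eq:goal}
\end{equation}
for every $s\in\cS$ and every opponent for which the negative parts of the terms are integrable. An opponent picks $y_{t+1}\in\cV(y_t,v_t)$ as a Borel function of $\omega_0,\ldots,\omega_t$. It also picks a bounded horizon $T$, deciding whether $T=t$ from $\omega_0,\ldots,\omega_{t-1}$.}

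\smallskip

The problem of Rantzer \cite{cones} is the case where $\cX,\cU,\cV$ are proper cones, $\phi$ is the identity, $\cS$ is a base of a proper cone and the law is deterministic. Theorem~1 of \cite{cones} relates solvability to a Bellman equation for a cone $\cQ$, and obtains a controller that remembers only
\begin{equation}
 z_t=\sum_{\tau=0}^{t-1}\phi(y_\tau,v_\tau,y_{\tau+1}).
 \label{eq:data}
\end{equation}
It assumes that maximizing over $\cV$, after minimizing over $\cU$, takes linear functions to linear functions. The motivating application is the following.

\smallskip

\textbf{Special problem --- Linear Quadratic Control:}
{\it Let $\gamma\ge0$ and let $\cM$ be a compact set of triples $(A,B,M)$ with $M\succ0$. Determine whether a randomized causal state feedback gives
\begin{equation}
 \E\sum_{t=0}^{T-1}|(x_t,u_t)|_M^2\le\gamma^2\,\E\sum_{t=0}^{T-1}|w_t|^2
 \qquad\text{when}\quad x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,
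 \label{eq:gain}
\end{equation}
for all integers $T$, all $(A,B,M)\in\cM$ and all square integrable $w_t=w_t(\omega_0,\ldots,\omega_t)$.}

\smallskip

In \cite{cones}, linearity is obtained for this problem by taking second moments as state variables. The controller of a single plant cannot measure those moments, so a theorem without linearity is needed. We prove the following results.

\begin{itemize}
\item Under a continuity assumption on $\cV$ and a coercivity assumption on the payoff, Theorem~\ref{thm:main} gives a necessary and sufficient Bellman condition for the General Problem, together with a controller. Neither linearity nor convexity is assumed.
\item Under the same two assumptions, Theorem~\ref{thm:additive} recovers the deterministic characterization of \cite{cones}, in a corrected form, for convex cones. Only the part of the linearity hypothesis that concerns $\cV$ is used.
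\item Theorem~\ref{thm:simplex} identifies the bases $\cS$ for which a certificate in the space of the data \eqref{eq:data} suffices for all such systems. They are exactly the simplices.
\item Theorem~\ref{thm:LQ} characterizes solvability of the Special Problem. Theorem~\ref{thm:examples} shows that the optimal gain can be exponentially smaller than any gain certified in the data space, and exponentially larger than the gain of the moment formulation.
\end{itemize}

Our disturbances may react to the applied inputs, as unmodelled dynamics would. If they must instead be fixed in advance, our conditions remain sufficient, but we do not claim necessity. We also make no claim of efficient computation.

\section{Notation}

Stacked vectors are written $(x,u)$, and $|x|_M^2=x^\top Mx$. Matrices are paired by the trace inner product, with norm $\|\cdot\|_F$. For a random vector, $\|x\|=(\E|x|^2)^{1/2}$. Conditional expectation given $\omega_0,\ldots,\omega_{t-1}$ is $\E_t$. The polar of a set is $\cS^\circ=\{z:s^\top z\le0\text{ for all }s\in\cS\}$. We use $0\cdot\infty=0$ and $r^-=\max\{-r,0\}$, and abbreviate lower semicontinuous to lsc.

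For the Special Problem, with $x_t\in\R^n$ and $u_t\in\R^m$, let $\cS$ consist of the matrices
\[
 \diag\{M,0\}-\gamma^2\begin{bmatrix}A&B&-I\end{bmatrix}^\top\begin{bmatrix}A&B&-I\end{bmatrix},
 \qquad (A,B,M)\in\cM .
\]
Two instances of the General Problem use this set. The \emph{trajectory problem} has $y=x$, $v=u$, no constraints, and $\phi(x,u,\xi)=(x,u,\xi)(x,u,\xi)^\top$. The \emph{moment problem} is the one in \cite{cones}. There $y_t$ holds the entries of $\E\,x_t(x_t,x_{t-1},u_{t-1})^\top$, $v_t$ holds those of $\E\,u_t(x_t,u_t)^\top$, and $\phi$ assembles the second moment matrix of $(x_t,u_t,x_{t+1})$. The constraints say that the second moment matrices of $x_t$, $(x_t,u_t)$ and $(x_t,u_t,x_{t+1})$ are positive semidefinite.

\section{Background}

The conflict between regulating a plant and learning about it was formulated by Feldbaum \cite{feldbaum}. Worst-case formulations appear in \cite{didinsky,vinnicombe}. For deterministic laws, dynamic programming with a finite-dimensional summary of the data is developed in \cite{finite,kjellqvist}. The paper \cite{cones} combines this with optimal control on cones \cite{pates}. Explicit randomized laws for particular model sets, again based on second moment matrices, are proposed in \cite{actuated,single}. An exact scalar result for a peak criterion is given in \cite{ho}.

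Our method comes from games in which only one player knows the payoff. Splitting a prior is due to Aumann and Maschler \cite{aumann}. Letting the uninformed player track one payoff per type goes back to Blackwell \cite{blackwell}. Letting that player choose the update of this vector is the dual game of De Meyer \cite{demeyer}; see also \cite{rosenberg,cardaliaguet}. Ghimire et al.\ \cite{ghimire} show that, with $K$ types and a finite horizon, the uninformed player needs at most $K+1$ actions per step. These results concern finitely many types and bounded stage payoffs, with a finite, discounted or averaged horizon. Here the models may form a continuum, inputs and payoffs are unbounded, and one law must satisfy \eqref{eq:goal} exactly for every horizon. The lower bounds in Section~\ref{sec:examples} exploit directions that the input has not yet probed, an idea used by Chen and Hazan \cite{chen}.

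Four standard results are used.
\begin{itemize}
\item[(T1)] A Borel subset of a product of Polish spaces, whose sections are $\sigma$-compact, has a Borel selection on its projection \cite[Thm.~18.18]{kechris}.
\item[(T2)] A lower semicontinuous set-valued map with nonempty closed values in $\R^n$ has countably many Borel selections that are dense in every value \cite[Ch.~14]{rw}.
\item[(T3)] Disjoint nonempty closed convex sets in $\R^n$ with no common direction of recession are strongly separated \cite[Cor.~11.4.1]{rockafellar}.
\item[(T4)] A proper cone orders $\R^n$ as a lattice if and only if it is generated by a basis (Yudin's theorem) \cite[Ch.~3]{aliprantis}.
\end{itemize}

\section{Solution to the General Problem}

We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Continuity.} If $a_k\to a$ in $\cU$ and $\xi\in\cV(a)$, then there are $\xi_k\in\cV(a_k)$ with $\xi_k\to\xi$.
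\item[(A2)] \emph{Coercivity.} There are $\epsilon>0$ and a continuous $\kappa:\cX\to[0,\infty)$ such that
\[
 \sup_{\xi\in\cV(y,v)}s^\top\phi(y,v,\xi)\ge\epsilon|v|-\kappa(y)
 \qquad\text{for all }s\in\cS,\ (y,v)\in\cU .
\]
\end{itemize}

Fix a dense family $(s_i)_{i\in I}$ in $\cS$, with $I=\{1,\ldots,K\}$ if $\cS$ has $K$ elements and $I=\mathbb N$ otherwise. Put $c_i=s_i^\top\phi$ and $c=(c_i)_{i\in I}$. Let $\cP$ be the cone of finitely supported nonnegative vectors indexed by $I$. Its elements are unnormalized priors, with mass $|p|_1=\sum_ip_i$. For $J:\cX\times\cP\to[0,\infty]$, define
\begin{align}
 H_J(y,v,p)&=\sup\Big\{\sum_j\big[(p^j)^\top c(y,v,\xi_j)+J(\xi_j,p^j)\big]\;:\;
 p^j\in\cP,\ \sum_jp^j=p,\ \xi_j\in\cV(y,v)\Big\},
 \label{eq:H}\\
 \cF J(y,p)&=\sup_{0\le p'\le p}\ \inf_{v\in\cU(y)}H_J(y,v,p'),
 \label{eq:F}
\end{align}
where the sums over $j$ are finite. Thus the opponent stops the mass $p-p'$, looks at the input, and divides the remaining mass among successor states. Set
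\[
 J_0=0,\qquad J_{k+1}=\cF J_k,\qquad J_*=\sup_kJ_k,
\]
and write $H_k$ and $H_*$ for the corresponding functions \eqref{eq:H}. Finally, let
\begin{align*}
 \cW&=\{(y,b)\in\cX\times\R^I:\ p^\top b\ge J_*(y,p)\text{ for all }p\in\cP\},\\
 \cG&=\{(y,v,\beta)\in\cU\times\R^I:\ p^\top\beta\ge H_*(y,v,p)\text{ for all }p\in\cP\}.
\end{align*}

\begin{thm}\label{thm:main}
Under (A1) and (A2), the following are equivalent:
\begin{itemize}
\item[(i)] The General Problem is solvable.
\item[(ii)] Some $J:\cX\times\cP\to[0,\infty]$ satisfies $J=\cF J$ and $J(0,p)=0$ for all $p\in\cP$.
\item[(iii)] $J_k(0,p)=0$ for all $k$ and all $p\in\cP$.
\item[(iv)] The General Problem is solvable for every nonempty finite subset of $\cS$.
\end{itemize}
Moreover, there is a Borel kernel that assigns to each $(y,b)\in\cW$ a probability measure $\pi(y,b)$ on $\cG(y)$ with $\int\beta_i\,d\pi\le b_i$ for all $i$. When (i)--(iv) hold, a solution is
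\begin{equation}
 b_0=0,\qquad (v_t,\beta_t)\sim\pi(y_t,b_t),\qquad b_{t+1}=\beta_t-c(y_t,v_t,y_{t+1}).
 \label{eq:law}
\end{equation}
If $\cS$ has $K$ elements, $\pi(y,b)$ can be chosen with at most $K$ atoms.
\end{thm}

\begin{rmk}
The entry $b_{t,i}$ is what the controller can still afford to lose if model $i$ is true. Each draw selects an input and also redistributes these allowances, without increasing their means. This redistribution has no counterpart in \eqref{eq:data}.
\end{rmk}

\begin{rmk}
Assumptions (A1) and (A2) do not appear in \cite{cones}, where extrema are taken to be attained. Assumption (A2) cannot be omitted from Theorem~\ref{thm:main}. Take $\cX=\R_+$, $\cU=\{(y,v',v'')\in\R_+^3:v'v''\ge y^2\}$, $\cV=\cU\times\cX$ and the single payoff $v'$. Then every $J_k$ vanishes, but $y_1=1$ defeats every law.
\end{rmk}

\begin{proof}
\emph{Step 1: The recursion, and (ii) $\Leftrightarrow$ (iii).}
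The operator $\cF$ is monotone, and $p'=0$ shows that $\cF J\ge0$. Hence $J_k$ increases with $k$. By induction, $J_k$ and $H_k$ are positively homogeneous in $p$ and vanish at $p=0$. Concatenating two splittings shows that $H_k$ is superadditive in $p$. Splitting $p$ into its coordinates and using (A2) gives
\begin{equation}
 H_k(y,v,p)\ge|p|_1\big(\epsilon|v|-\kappa(y)\big).
 \label{eq:coercive}
\end{equation}
If $J_k$ is lsc in $y$, then (A1) makes $H_k$ lsc in $(y,v)$. Since $\cU$ is closed, \eqref{eq:coercive} then makes $\inf_vH_k(y,v,p')$ lsc in $y$, so $J_{k+1}$ is lsc in $y$.

We have $H_k\uparrow H_*$, so all these properties pass to $J_*$ and $H_*$. For $p'\ne0$ and $r\in\R$, the sets $\{v\in\cU(y):H_k(y,v,p')\le r\}$ are compact and nested. Therefore $\inf_vH_k\uparrow\inf_vH_*$, which gives $\cF J_*=J_*$. This proves (iii) $\Rightarrow$ (ii). The converse holds because a nonnegative fixed point of $\cF$ dominates every $J_k$.

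\smallskip
\emph{Step 2: The kernel.}
Fix $(y,b)\in\cW$ and consider only the first $K$ coordinates. Define
\[
 \cB=\{\beta\in\R^K:\text{ for some }v\in\cU(y),\ \ p^\top\beta\ge H_*(y,v,p)\text{ for all }p\in\R_+^K\}.
\]
Every pair $(v,\beta)$ in this definition satisfies $\beta_i\ge\epsilon|v|-\kappa(y)$. Hence $\cB$ is closed and bounded below, and $\cB+\R^K_+=\cB$. Its convex hull is also closed. To see this, write the terms of a convergent sequence as combinations of $K+1$ points and pass to a subsequence along which the weights converge. The points with positive limiting weight stay bounded, and the others contribute a nonnegative vector in the limit.

Let $p\in\R^K$ be strictly positive and suppose that $H_*(y,v,p)<\infty$. By superadditivity and homogeneity, $H_*(y,v,\cdot)$ is finite and concave on $\R_+^K$. It has a supergradient $\beta$ at $p$, and homogeneity gives $\beta\in\cB$ and $p^\top\beta=H_*(y,v,p)$. Consequently
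\begin{equation}
 \inf_{\beta\in\cB}p^\top\beta\le\inf_{v\in\cU(y)}H_*(y,v,p)\le J_*(y,p)\le p^\top b .
 \label{eq:support}
\end{equation}
In particular, $\cB$ is nonempty. If $(b_1,\ldots,b_K)$ were outside $\conv\cB$, strict separation would give $p\ge0$ with $p^\top b<\inf_{\cB}p^\top\beta$. Since $\cB$ is bounded below, this inequality survives a small strictly positive perturbation of $p$, contradicting \eqref{eq:support}.

So $(b_1,\ldots,b_K)\in\conv\cB$. Move this point in the direction $-(1,\ldots,1)$ until it reaches the boundary, and apply Carath\'eodory's theorem in a supporting hyperplane. This gives a distribution $\pi_K$ on at most $K$ pairs $(v,\beta)$ as above, with $\int\beta_i\,d\pi_K\le b_i$ for $i\le K$. If $I$ is finite, the admissible atoms and weights form a closed set jointly with $(y,b)$, and (T1) gives the kernel.

If $I=\mathbb N$, define $\bar\cG$ like $\cG$, but allow $\beta_i=+\infty$. It is closed in $\cU\times[-\infty,\infty]^{\mathbb N}$, because $H_*$ is lsc and $\beta_i\ge-\kappa(y)$ on $\bar\cG$. Setting $\beta_i=+\infty$ for $i>K$ makes $\pi_K$ a measure on $\bar\cG(y)$. The bound $\epsilon\int|v|\,d\pi_K\le b_1+\kappa(y)$ makes these measures tight. By the portmanteau theorem, a weak limit point $\pi$ satisfies
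\[
 \pi(\bar\cG(y))=1,\qquad \int\beta_i\,d\pi\le b_i\quad\text{for all }i,
\]
and is therefore carried by $\cG(y)$. These conditions define a Borel set of triples $(y,b,\pi)$. Its sections are compact, by the same tightness and portmanteau arguments. Again (T1) gives the kernel.

\smallskip
\emph{Step 3: (iii) $\Rightarrow$ (i).}
By (iii), $(0,0)\in\cW$. If $(y,v,\beta)\in\cG$ and $\xi\in\cV(y,v)$, the one-term splitting in \eqref{eq:H} gives $(\xi,\beta-c(y,v,\xi))\in\cW$. So \eqref{eq:law}, with the draw generated from $\omega_t$, almost surely stays in $\cW$. On exceptional histories, use any Borel selection of $\cU$.

Given $s\in\cS$, choose $s_{i_k}\to s$ and put $b_t(s)=\liminf_kb_{t,i_k}$ and $\beta_t(s)=\liminf_k\beta_{t,i_k}$. Since $J_*\ge0$ and $\beta_{t,i}\ge-\kappa(y_t)$, Fatou's lemma gives
\begin{equation}
 b_0(s)=0,\quad b_t(s)\ge0,\quad \E_t\beta_t(s)\le b_t(s),\quad
 b_{t+1}(s)=\beta_t(s)-s^\top\phi(y_t,v_t,y_{t+1}).
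 \label{eq:budget}
\end{equation}
Let $r_t=s^\top\phi(y_t,v_t,y_{t+1})$ and let $\chi_t$ be the indicator of $T>t$, which is determined before $\omega_t$ is drawn. Suppose that $\chi_tb_t(s)$ is integrable. Then so is $\chi_t\beta_t(s)$, since it is at least $-\chi_tr_t^-$ and has conditional mean at most $\chi_tb_t(s)$. Hence $\chi_tb_{t+1}(s)$ is integrable too, as $0\le b_{t+1}(s)\le\beta_t(s)+r_t^-$. By induction, for all $t$,
\[
 \E\,\chi_tr_t\le\E\,\chi_tb_t(s)-\E\,\chi_{t+1}b_{t+1}(s).
\]
Summing over $t$ gives \eqref{eq:goal}.

\smallskip
\emph{Step 4: (i) $\Rightarrow$ (iv) $\Rightarrow$ (iii).}
The first implication is immediate. For the second, fix a finite set of indices and a law $\mu$ that works for the corresponding models. Below, $i$ belongs to this set and all priors are supported on it. Let $\xi^l(y,v)$, $l\in\mathbb N$, be dense Borel selections of $\cV$, as in (T2). For a history $h=(y_0,\ldots,y_t,\omega_0,\ldots,\omega_{t-1})$, write $y=y_t$ and $v=\mu_t(h,\omega)$. Define Borel functions by $R_{0,i}=0$ and
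\begin{equation}
 R_{k+1,i}(h)=\max\Big\{0,\ \int_0^1\sup_l\big[c_i(y,v,\xi^l)+R_{k,i}(h,\omega,\xi^l)\big]\,d\omega\Big\}.
 \label{eq:R}
\end{equation}
The integrand is at least $-\kappa(y)$, so the integral is well defined.

We claim that $R_{k,i}(h_0)=0$ at the initial history $h_0$. For $L>0$, define $R^L_{k,i}$ by \eqref{eq:R} with three changes: allow only those $l$ with $c_i>-L$, replace $c_i$ by $\min\{c_i,L\}$, and assign the value zero when $\kappa(y)\ge L$. These functions are bounded, and $R^L_{k,i}\uparrow R_{k,i}$ as $L\to\infty$ by monotone convergence. Consider the opponent who stops when the remaining truncated value is zero, and otherwise picks the first allowed $l$ that is within $\delta$ of the supremum. Its stage payoffs exceed $-L$, and its expected total is at least $R^L_{k,i}(h_0)-k\delta$. So \eqref{eq:goal} proves the claim.

It remains to show that $p^\top R_k(h)\ge J_k(y,p)$ for all $h$ and $p$. This holds for $k=0$; assume it for $k$. For $0\le p'\le p$, a splitting $p'=\sum_jp^j$ and indices $l_j$, we have
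\[
 \sum_ip_i'\sup_l\big[c_i(y,v,\xi^l)+R_{k,i}(h,\omega,\xi^l)\big]
 \ge\sum_j\big[(p^j)^\top c(y,v,\xi^{l_j})+J_k(\xi^{l_j},p^j)\big].
\]
The selections are dense and $J_k$ is lsc, so the supremum of the right side is $H_k(y,v,p')$. Integration gives $p^\top R_{k+1}(h)\ge(p')^\top R_{k+1}(h)\ge\inf_vH_k(y,v,p')$. Taking the supremum over $p'$ completes the induction. At $h_0$ we obtain (iii).
\end{proof}

\section{When the Sum of Past Data Is Enough}

The setting of \cite{cones} is reached by adding one more assumption.
\begin{itemize}
\item[(A3)] The sets $\cX,\cU,\cV$ are convex cones, $\phi$ is linear, and $\cV(a+a')\subseteq\cl(\cV(a)+\cV(a'))$ for all $a,a'\in\cU$.
\end{itemize}
The inclusion says that the support function of $\cV(a)$ is additive in $a$. This is the linearity hypothesis of \cite{cones} for functions of the successor state alone. Nothing similar is required of $\cU$.

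\begin{thm}\label{thm:additive}
Under (A1)--(A3), conditions (i)--(iv) of Theorem~\ref{thm:main} are also equivalent to each of the following:
\begin{itemize}
\item[(v)] Some closed convex cone $\cQ\supseteq\cS\times\{(0,0)\}$ satisfies, for all $z\in\cS^\circ$ and $(y,v)\in\cU$,
\begin{equation}
 \sup_{q\in\cQ}q^\top(z,y,v)
 =\sup_{q\in\cQ}\ \sup_{\xi\in\cV(y,v)}\ \inf_{\nu\in\cU(\xi)}q^\top\big(z+\phi(y,v,\xi),\xi,\nu\big).
 \label{eq:cone}
\end{equation}
\item[(vi)] The General Problem is solved by a deterministic law $v_t=\eta(y_t,z_t)$.
\end{itemize}
\end{thm}

\begin{rmk}
The restriction $z\in\cS^\circ$ is absent from \cite{cones}, but it is needed. Let $\cX=\R_+$, $\cU=\{0\le v\le y\}$ and $\cV=\cU\times\cX$, let $\phi$ be the identity and let $\cS$ be a base of $-\R^3_+$. Every law is a solution. The right side of \eqref{eq:cone} has the same value at the origin as at $z=(-1,0,0)$, $y=1$, $v=0$. The left side is $0$ at the first point and $\infty$ at the second.
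\end{rmk}

\begin{proof}
Assume (iii). If $J_k$ is subadditive and positively homogeneous in $y$, then (A3) and lower semicontinuity give the same properties for $H_k$ in $(y,v)$. They are preserved by the infimum and supremum in \eqref{eq:F}. By induction, $H_*$ is convex and positively homogeneous in $(y,v)$. For $(y,b)\in\cW$, the input has a mean $\bar v$ under $\pi(y,b)$, by \eqref{eq:coercive}. Jensen's inequality gives $(y,\bar v,b)\in\cG$. Conversely, $b\ge0$ and $(y,v,b)\in\cG$ imply $p^\top b\ge\cF J_*(y,p)=J_*(y,p)$. Thus
\begin{equation}
 (y,b)\in\cW\iff b\ge0\text{ and }(y,v,b)\in\cG\text{ for some }v .
 \label{eq:WG}
\end{equation}
Also, $(y,v,b)\in\cG$ holds exactly when $(\xi,b-c(y,v,\xi))\in\cW$ for all $\xi\in\cV(y,v)$. One direction was noted in Step~3, and the other follows by summing over a splitting.

Put $b(z)=(-s_i^\top z)_{i\in I}$ and $\cC=\{(z,y,v):z\in\cS^\circ,\ (y,v,b(z))\in\cG\}$. This is a closed convex cone, nonempty by (iii) and \eqref{eq:WG}. The two equivalences above show that, for $z\in\cS^\circ$ and $(y,v)\in\cU$,
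\begin{equation}
 (z,y,v)\in\cC\iff\forall\xi\in\cV(y,v)\ \ \exists\nu\in\cU(\xi):\ \big(z+\phi(y,v,\xi),\xi,\nu\big)\in\cC .
 \label{eq:invariant}
\end{equation}

Next consider any pair of mutually polar closed convex cones $\cC$ and $\cQ$ such that
\begin{equation}
 \nu\in\cU(0),\quad(0,0,\nu)\in\cC\quad\Longrightarrow\quad\nu=0 .
 \label{eq:recession}
\end{equation}
For such a pair, \eqref{eq:cone} and \eqref{eq:invariant} are equivalent. Indeed, both sides of \eqref{eq:cone} are $0$ or $\infty$, and the left side vanishes exactly on $\cC$. The right side is $\infty$ exactly when, for some $\xi$, the set $\{(z+\phi(y,v,\xi),\xi)\}\times\cU(\xi)$ is strongly separated from $\cC$. The recession cone of $\cU(\xi)$ is $\cU(0)$. By \eqref{eq:recession} and (T3), strong separation is therefore the same as disjointness.

The cone $\cC$ constructed above satisfies \eqref{eq:recession}, as is seen by applying \eqref{eq:coercive} to large multiples of $\nu$. So $\cQ=\cC^\circ$ satisfies (v).

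Now assume (v) and put $\cC=\cQ^\circ$. If $\nu\in\cU(0)$ and $(0,0,\nu)\in\cC$, then \eqref{eq:cone} gives $\sup_\xi s^\top\phi(0,\lambda\nu,\xi)\le0$ for all $\lambda>0$ and $s\in\cS$. By (A2), $\nu=0$. Hence \eqref{eq:recession} and \eqref{eq:invariant} hold. Starting from $0\in\cC$, we may always take $v_t$ to be the element of least norm in $\cU(y_t)$ with $(z_t,y_t,v_t)\in\cC$. This keeps $z_t$ in $\cS^\circ$, which proves (vi). Clearly (vi) implies (i).
\end{proof}

Without (A3), one could still try to stay in the space of the data, by letting each draw move the vector $z_t$. To make this precise, define a \emph{budget} for a law to be a sequence of functions $b_t,\beta_t:\cS\to\R$ that satisfies \eqref{eq:budget} along every possible history. Here $b_t$ is a Borel function of $y_0,\ldots,y_t,\omega_0,\ldots,\omega_{t-1}$, and $\beta_t$ may also depend on $\omega_t$. By Step~3, a law with a budget is a solution. Call the budget \emph{linear} if all $b_t$ and $\beta_t$ are linear in $s$. Every deterministic solution has the linear budget $b_t(s)=\beta_t(s)=-s^\top z_t$.

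\begin{thm}\label{thm:simplex}
Let $\cS$ be a compact convex base of a proper cone in $\R^N$. The following are equivalent:
\begin{itemize}
\item[(i)] $\cS$ is a simplex.
\item[(ii)] Every solvable instance of the General Problem (conic or not) that has this $\cS$ and satisfies (A1) and (A2) has a solution with a linear budget.
\end{itemize}
\end{thm}

\begin{proof}
If $\cS$ is a simplex, its vertices form a basis of $\R^N$. Apply Theorem~\ref{thm:main} to the vertex set and extend $b_t$ and $\beta_t$ linearly. The relations \eqref{eq:budget} extend to $\cS$ by convex combination.

Otherwise, order $\R^N$ by the cone $-\cS^\circ$. By (T4), there are $a_1,a_2$ whose set $\mathcal A$ of common upper bounds has no least element. Put $h(s)=\max\{s^\top a_1,s^\top a_2\}$. The ordering cone has nonempty interior, so conic duality gives
\[
 \inf_{a\in\mathcal A}s^\top a=\max\{(s')^\top a_1+(s'')^\top a_2:\ s'+s''=s,\ \ s',s''\in\R_+\cS\}.
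\]
At an extreme point $s$ of $\cS$, this equals $h(s)$. Two distinct extreme points are linearly independent. After a common translation of $a_1$ and $a_2$, we may thus assume that $h$ is positive at one extreme point and negative at another.

Let $\cX=\{0\}\cup(\{1\}\times\R^N)$ and $\cU(y)=\{1,2\}$. From $y=0$, the opponent moves to $(1,a)$, with $\phi=a$. It must choose $a\in\{a_1,a_2\}$ if $v=1$, and $a\in-\mathcal A$ if $v=2$. All other states are absorbing, with $\phi=0$. Then (A1) and (A2) hold. A fair coin solves the problem, since the expected payoff is at most $h(s)/2-h(s)/2$.

Suppose that some law has a linear budget, with $\beta_0(s)=s^\top\zeta$. By \eqref{eq:budget}, $\zeta\in\mathcal A$ when $v_0=1$, while $-\zeta$ is a lower bound of $\mathcal A$ when $v_0=2$. For each $s\in\cS$, the variable $s^\top\zeta$ is bounded below and has nonpositive mean, so $\zeta$ is integrable. With $\lambda=\Pr(v_0=1)$, we get $(2\lambda-1)h(s)\le0$ at every extreme point. This forces $\lambda=1/2$. The conditional means $\zeta_j=\E[\zeta\mid v_0=j]$ then satisfy $\zeta_1\in\mathcal A$ and $\zeta_1\preceq-\zeta_2\preceq a$ for all $a\in\mathcal A$. So $\zeta_1$ is a least element of $\mathcal A$, a contradiction.
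\end{proof}

\section{The Linear Quadratic Special Case}

Theorem~\ref{thm:main} applies directly to the trajectory problem. Let $(A_i,B_i,M_i)_{i\in I}$ be dense in $\cM$, and let $\gamma_*(\cM)$ be the infimum of all $\gamma$ for which the Special Problem is solvable.

\begin{thm}\label{thm:LQ}
Let $\cM$ be compact, with $M\succ0$ for every member. The following are equivalent:
\begin{itemize}
\item[(i)] A randomized law achieves \eqref{eq:gain} for all models in $\cM$.
\item[(ii)] Some function $J$ with $0\le J(x,p)\le\gamma^2|x|^2|p|_1$ satisfies
\begin{equation}
 J(x,p)=\inf_u\ \sup_{\xi_j,\ \sum_jp^j=p}\ \sum_j\Big[J(\xi_j,p^j)
 +\sum_ip^j_i\big(|(x,u)|^2_{M_i}-\gamma^2|A_ix+B_iu-\xi_j|^2\big)\Big].
 \label{eq:LQ}
\end{equation}
\item[(iii)] All iterates of \eqref{eq:LQ}, started from $J=0$, are bounded by $\gamma^2|x|^2|p|_1$.
\end{itemize}
In that case, the law \eqref{eq:law} achieves \eqref{eq:gain}. Moreover, $\gamma_*(\cM)$ is attained when it is finite, and it equals the supremum of $\gamma_*$ over the finite subsets of $\cM$.
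\end{thm}

\begin{proof}
A solution of the trajectory problem clearly achieves \eqref{eq:gain}. Conversely, take a law that achieves \eqref{eq:gain}, a model, and an opponent as in \eqref{eq:goal}. Put $w_t=x_{t+1}-Ax_t-Bu_t$ for $t<T$ and continue with $w_t=0$. If $w_0,\ldots,w_{t-1}$ are square integrable, then so is $(x_t,u_t)$, by \eqref{eq:gain} with $w_t$ replaced by zero. Integrability of the negative part of the payoff then makes $w_t$ square integrable. Now \eqref{eq:gain}, with a fixed horizon exceeding $T$, implies \eqref{eq:goal}.

Assumption (A1) is trivial here. By compactness, $M\succeq\epsilon I$ on $\cM$ for some $\epsilon>0$. The successor $\xi=Ax+Bu$ gives (A2), and also
\[
 H_J(x,u,p)\ge\epsilon|u|^2|p|_1\qquad\text{for every }J\ge0 .
\]
Being nonnegative and superadditive, $H_J$ is monotone in $p$. So \eqref{eq:LQ} is the equation $J=\cF J$, and Theorem~\ref{thm:main} shows that each of (ii) and (iii) implies (i).

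If (i) holds and $p\ne0$, then $\inf_uH_*(0,u,p)=0$. The infimum is attained, necessarily at $u=0$. Hence
\[
 J_*(\xi,p)-\gamma^2|\xi|^2|p|_1\le H_*(0,0,p)=0,
\]
which gives (ii) and (iii).

For attainment, regard $\gamma\ge0$ as an additional state coordinate that never changes, and move the factor $\gamma^2$ from $s$ into $\phi$. Assumptions (A1) and (A2) still hold, so Step~1 shows that $J_k(0,p)$ is lsc in $\gamma$. The set of achievable $\gamma$ is therefore closed. The last claim follows from condition (iv) of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples with Explicit Bounds}
\label{sec:examples}

The prior in \eqref{eq:LQ} is a larger object than a matrix of second moments. The next result measures what is lost by using second moments instead.

\begin{thm}\label{thm:examples}
Let $a>1$ and $M=I$.
\begin{itemize}
\item[(a)] Consider the scalar plant $x_{t+1}=ax_t+\theta^\top u_t+w_t$, where $\theta$ is an unknown unit vector in $\R^m$, $m\ge2$. Then
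\[
 (a-a^{-1})\sqrt m\le\gamma_*\le800\,a^7\sqrt m .
\]
\item[(b)] For the same plant, a linear budget for the trajectory problem requires $\gamma\ge a^{m-1}/\sqrt m$. For each $d$ there is a constant $C_d$, independent of $a$ and $m$, such that a budget consisting of polynomials of degree at most $d$ in $\theta$ requires $\gamma\ge(a/C_d)^{m-1}$.
\item[(c)] Consider $x_{t+1}=ax_t+Bu_t+w_t$, where $B$ is an unknown orthogonal $n\times n$ matrix. The moment problem is solvable with $\gamma=20a^3\sqrt n$, whereas $\gamma_*\ge a^{n-1}/\sqrt n$.
\end{itemize}
\end{thm}

\begin{proof}
Every law with finite gain has $u_0=0$ almost surely, by \eqref{eq:gain} with $T=1$ and $w_0=0$. We also use the following fact. Let $B$ be Haar distributed on the orthogonal group. Let $f_1,f_2,\ldots$ be orthonormal, with $f_j$ a function of $Bf_1,\ldots,Bf_{j-1}$. Given these vectors, $Bf_j$ is uniform on the unit sphere of their orthogonal complement. So $Bf_1,Bf_2,\ldots$ have the same joint law as the columns of $B$.

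\smallskip
\emph{(a), upper bound.}
Put $L=32a^5$. At each even time $t$, draw a fresh standard Gaussian vector $g\in\R^m$ and apply $u_t=Lx_tg$. Then observe $e=x_{t+1}-ax_t$ and apply
\[
 u_{t+1}=\begin{cases}-(ax_{t+1}/e)\,u_t&\text{if }|e|>a|x_t|,\\ 0&\text{otherwise.}\end{cases}
\]
Note that $e=Lx_t\theta^\top g+w_t$. In the first case, $|x_{t+1}/e|\le2$ and $x_{t+2}=(ax_{t+1}/e)w_t+w_{t+1}$. In the second case, $|x_{t+2}|\le2a^2|x_t|+|w_{t+1}|$, and $L|\theta^\top g|\ge2a$ implies $|w_t|\ge a|x_t|$. In both cases,
\[
 |x_{t+2}|\le2a|w_t|+|w_{t+1}|+2a^2|x_t|\,\mathbf 1\{L|\theta^\top g|<2a\}.
\]
The last event is independent of $x_t$ and has probability at most $2a/L=1/(16a^4)$. Hence
\[
 \|x_{t+2}\|\le2a\|w_t\|+\|w_{t+1}\|+\tfrac12\|x_t\| .
\]
Set $w_t=0$ beyond the horizon and let $W^2=\sum_t\|w_t\|^2$. It follows that $\sum_{t\text{ even}}\|x_t\|^2\le(6aW)^2$. For even $t$, we also have
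\[
 \|u_t\|=L\sqrt m\,\|x_t\|,\qquad\|u_{t+1}\|\le2a\|u_t\|,\qquad\|x_{t+1}\|\le(a+L)\|x_t\|+\|w_t\| .
\]
So the gain is at most $1+6a(1+a+L+3aL\sqrt m)\le800a^7\sqrt m$.

\smallskip
\emph{(a), lower bound.}
Let $w_0=1$ and $w_t=0$ afterwards, and let $\theta^\top$ be the first row of a Haar matrix. Conditionally on the controller's draws, choose the $f_j$ so that $u_\tau\in\operatorname{span}(f_1,\ldots,f_\tau)$ for $\tau\le m$. The projection of $\theta$ on this span has mean square $\tau/m$. Hence $\E|\theta^\top u_\tau|\le\sqrt{\tau/m}\,\|u_\tau\|$, which is also trivially true for $\tau>m$. We have
\[
 a^{-t}x_{t+1}=1+\sum_{\tau=1}^ta^{-\tau}\theta^\top u_\tau\qquad\text{and}\qquad\|x_{t+1}\|\le\gamma .
\]
Letting $t\to\infty$ and using the Cauchy--Schwarz inequality gives
\[
 1\le\gamma\Big(\sum_{\tau\ge1}\frac{\tau a^{-2\tau}}m\Big)^{1/2}=\frac{\gamma}{(a-a^{-1})\sqrt m}.
\]

\smallskip
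\emph{(b).}
Let $[f]_E$ denote the mean of $f$ over the unit sphere of a subspace $E$. Suppose that $\dim E=k\ge2$, that $E'$ is a hyperplane in $E$, and that $f$ is a polynomial of degree at most $d$ which is nonnegative on the sphere. We claim that
\begin{equation}
 [f]_{E'}\le\rho_k[f]_E,\qquad\text{with }\rho_k=\frac k{k-1}\text{ for }d=2\text{ and }\rho_k=C_d^2\text{ in general.}
 \label{eq:equator}
\end{equation}
For $d=2$, the even part of $f$ agrees on the sphere with a form $\theta^\top P\theta$, where $P\succeq0$ on $E$. Then $[f]_E=\tr P/k$ and $[f]_{E'}\le\tr P/(k-1)$.

For general $d$, let $\theta_1$ be the coordinate normal to $E'$, and let $\bar f(\tau)$ be the mean of $f$ over the latitude $\sqrt k\,\theta_1=\tau$. Odd powers of the other coordinates average to zero, so $\bar f$ is a polynomial of degree at most $d$. It is nonnegative on $[-\sqrt k,\sqrt k]$. By equivalence of norms, $[f]_{E'}=\bar f(0)$ is at most $\int_{-1}^1\bar f$ times a constant that depends only on $d$. On $[-1,1]$, the density of $\sqrt k\,\theta_1$ is continuous and positive for each $k\ge2$, and converges uniformly to the Gaussian density. It thus has a positive lower bound independent of $k$, and \eqref{eq:equator} follows.

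Now take a budget of degree at most $d$. Linear budgets are covered by $d=2$. Since $b_{t+1}(\theta)\ge0$ for the successor $ax_t+\theta^\top u_t$, we have $\beta_t(\theta)\ge x_t^2$ for every unit vector $\theta$. Hence also $b_t(\theta)\ge x_t^2$.

Let the opponent play $x_t=a^{t-1}$ for $t\ge1$. Since $u_0=0$, we get $\E\,b_1(\theta)\le\gamma^2$. Put $E_1=\R^m$. For $t<m$, let $E_{t+1}$ be a Borel choice of a hyperplane in $E_t$ that is orthogonal to $u_t$. Models $\theta\in E_{t+1}$ explain step $t$ with $w_t=0$, so $b_{t+1}\le\beta_t$ for these models. As $E_t$ is determined before $\omega_t$ is drawn, \eqref{eq:budget} and \eqref{eq:equator} give
\[
 \E[b_{t+1}]_{E_{t+1}}\le\rho_{m-t+1}\,\E[\beta_t]_{E_t}\le\rho_{m-t+1}\,\E[b_t]_{E_t}.
\]
Therefore $a^{2(m-1)}\le\E[b_m]_{E_m}\le\gamma^2\rho_2\cdots\rho_m$. The product equals $m$ for $d=2$ and $C_d^{2(m-1)}$ in general.

\smallskip
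\emph{(c), lower bound.}
Let $B$ be Haar distributed, let $w_0$ be a fixed unit vector, and let $w_t=0$ afterwards. Choose the $f_j$ as in (a). Then $x_n-a^{n-1}w_0$ lies in the span of $Bf_1,\ldots,Bf_{n-1}$. Hence
\[
 \gamma^2\ge\E|x_n|^2\ge a^{2(n-1)}\,\E(w_0^\top Bf_n)^2=a^{2(n-1)}/n .
\]

\smallskip
\emph{(c), moment problem.}
Represent the moment matrix of each step by random vectors, and define $w_t$ by the plant equation. Let $t$ be even and $r=\|x_t\|$. Choose $\E\,u_tx_t^\top=0$ and $\E\,u_tu_t^\top=a^2r^2I$. If $r>0$, the controller then observes
\[
 \frac{\E\,x_{t+1}u_t^\top}{a^2r^2}=B+\frac{\E\,w_tu_t^\top}{a^2r^2}.
\]
Let $\hat B$ be an orthogonal matrix nearest to this one in the norm $\|\cdot\|_F$. By Bessel's inequality, $ar\|\hat B-B\|_F\le2\|w_t\|$. If $r=0$, the same bound holds with $\hat B=I$. At time $t+1$, choose the moments of $u_{t+1}=-a\hat B^\top x_{t+1}$.

With $\Delta=I-B\hat B^\top$, we have $x_{t+2}=a\Delta x_{t+1}+w_{t+1}$. Here $\|\Delta\|_F=\|\hat B-B\|_F$, and $\Delta$ has operator norm at most $2$. So each of $\|a\Delta x_t\|$, $\|\Delta Bu_t\|$ and $\|\Delta w_t\|$ is at most $2\|w_t\|$. This gives $\|x_{t+2}\|\le6a\|w_t\|+\|w_{t+1}\|$, and $\sum_{t\text{ even}}\|x_t\|^2\le37a^2W^2$ with $W$ as in (a). The steps $t$ and $t+1$ together cost at most
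\[
 r^2+a^2nr^2+(1+a^2)\big(2a^2(n+1)r^2+2\|w_t\|^2\big)\le10a^4nr^2+4a^2\|w_t\|^2 .
\]
The total is at most $374a^6nW^2\le(20a^3\sqrt n)^2W^2$.
\end{proof}

\begin{rmk}
By part (c), passing to moments does not preserve solvability. The lower bound uses a disturbance that is fixed in advance, so this does not depend on how the opponent is informed. The lower bound also holds for $M=\diag\{I,0\}$, where $u_0=0$ follows from \eqref{eq:gain} with $T=2$. The dimension-free gain stated in \cite[Sec.~VI]{cones} is therefore not achievable on a single plant when $a>1$ and $n$ is large.
\end{rmk}

\begin{rmk}
Part (c) also separates Theorem~\ref{thm:LQ} from \cite[Thm.~2]{cones}. Let $\Sigma$ be the second moment matrix of $(x,u)$. The admissible pairs $(\E\,\xi\xi^\top,\E\,\xi(x,u)^\top)$ can be written both as $(FF^\top+P,F\Sigma^{1/2})$ and as $(G\Sigma G^\top+P,G\Sigma)$, with $F,G$ arbitrary and $P\succeq0$. The first form gives (A1) for the moment problem, the second gives (A3), and $M=I$ gives (A2). For $\gamma=20a^3\sqrt n$, Theorem~\ref{thm:additive} thus provides a cone $\cC$ satisfying \eqref{eq:invariant}.

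When $(x,u)$ is deterministic, convexity of $\cC$ allows $\xi$ in \eqref{eq:invariant} to be restricted to deterministic successors. Testing the successors $Ax+Bu$ makes the restriction $z\in\cS^\circ$ redundant. The result is the Bellman equation of \cite[Thm.~2]{cones} for the closed convex cone $\cC^\circ$. For large $n$, that equation is therefore solved by a closed convex cone at a gain that no controller of a single plant achieves.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{cones} A.~Rantzer. Minimax optimal adaptive control for systems on cones. In \emph{Proc.\ 64th IEEE Conference on Decision and Control}, pages 4137--4139, 2025. arXiv:2511.22758.
\bibitem{feldbaum} A.~A. Feldbaum. Dual control theory I. \emph{Avtomatika i Telemekhanika}, 21(9):1240--1249, 1960.
\bibitem{didinsky} G.~Didinsky and T.~Ba\c{s}ar. Minimax adaptive control of uncertain plants. In \emph{Proc.\ 33rd IEEE Conference on Decision and Control}, pages 2839--2844, 1994.
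\bibitem{vinnicombe} G.~Vinnicombe. Examples and counterexamples in finite $\ell_2$-gain adaptive control. In \emph{Proc.\ MTNS}, Leuven, 2004.
\bibitem{finite} A.~Rantzer. Minimax adaptive control for a finite set of linear systems. In \emph{Learning for Dynamics and Control}, pages 893--904, 2021.
\bibitem{kjellqvist} O.~Kjellqvist. Minimax dual control with finite-dimensional information state. arXiv:2312.05156, 2023.
\bibitem{pates} R.~Pates and A.~Rantzer. Optimal control on positive cones. arXiv:2407.18774, 2024.
\bibitem{actuated} A.~Rantzer. On minimax optimal dual control for fully actuated systems. In \emph{Proc.\ American Control Conference}, 2025. arXiv:2511.22753.
\bibitem{single} A.~Rantzer. Minimax optimal dual control --- the single input case. arXiv:2604.18550, 2026.
\bibitem{ho} D.~Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
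\bibitem{aumann} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.
\bibitem{demeyer} B.~De~Meyer. Repeated games, duality and the central limit theorem. \emph{Mathematics of Operations Research}, 21:237--251, 1996.
\bibitem{rosenberg} D.~Rosenberg. Duality and Markovian strategies. \emph{International Journal of Game Theory}, 27:577--597, 1998.
\bibitem{cardaliaguet} P.~Cardaliaguet. Differential games with asymmetric information. \emph{SIAM Journal on Control and Optimization}, 46:816--838, 2007.
\bibitem{ghimire} M.~Ghimire, L.~Zhang, Z.~Xu, and Y.~Ren. Solving football by exploiting equilibrium structure of 2p0s differential games with one-sided information. arXiv:2502.00560, 2025.
\bibitem{chen} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. In \emph{Conference on Learning Theory}, 2021.
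\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{aliprantis} C.~D. Aliprantis and R.~Tourky. \emph{Cones and Duality}. American Mathematical Society, 2007.
\end{thebibliography}

\end{document}
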